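# RELAY: Near-Optimal Regret for LoRA Adapter Caching and Routing without Cacheability Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

An edge server that hosts $N$ LoRA adapters can hold only $K$ of them in fast memory. It must learn which adapter suits each $d$-dimensional request and which adapters to keep resident. Li and Li (2026) proved regret $\widetilde O(\sigma d\sqrt{NT}+\bar B\sqrt{KT})$ for this problem, where $\sigma$ is the noise level and $\bar B$ grows with the paging penalty. Their theorem needs i.i.d. requests, a well-conditioned covariance and five cacheability conditions.

We give two algorithms that need neither the covariance condition nor any cacheability condition. For every i.i.d. workload, RELAY+ has leading regret $\widetilde O(\sigma\sqrt{dNT}+B\sqrt{KT})$ with high probability, where $B\le2$ however large the penalties are. This saves a factor $\sqrt d$, and we show that both terms are minimax optimal up to logarithms. For every request sequence fixed in advance, RELAY attains the same routing term and $\widetilde O(\sqrt T)$ expected regret overall, switching costs included. The previous bound in that setting was linear in $T$.

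## 1 Introduction

Edge LLM services commonly pair one base model with many small LoRA adapters [1]. Only a few adapters fit in GPU memory, and using any other one means fetching it from storage while the request waits [2, 3].

The server therefore makes decisions at two speeds. A router assigns an adapter to each request, and a cache controller occasionally replaces the resident set. Both must learn adapter quality from the requests that were actually served.

Li and Li [4] cast this as a contextual bandit and proposed POLAR and POLAR+. Their main theorem bounds the regret of POLAR+ by $\widetilde O(\sigma d\sqrt{NT}+\bar B\sqrt{KT})$. It assumes i.i.d. contexts with a covariance lower bound, together with coverage, margin, full-dimensionality, cache separability and hot dominance. The bound also contains a start-up cost that is exponential in the inverse gaps. For arbitrary contexts their bound is linear in $T$, and they argue informally that this is unavoidable. We know of no later improvement, so we ask:

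> *What is the optimal regret of joint caching and routing, and does reaching it require any structure in the workload?*

Without a cache, SupLinUCB achieves $\widetilde O(\sqrt{dNT})$ [5, 6]. It splits the data into layers whose sampling decisions are independent of their own noise. Adding a cache breaks this argument. A controller that reads the rewards of all layers influences which adapters every layer samples. Elimination does not repair this under arbitrary contexts, because a cache that looks poor now may be the best in hindsight.

We split the data into levels and use no elimination. Level $m$ scores an adapter by a **lower** confidence bound from level $m-1$, plus an exploration bonus from level $m$. Its decisions never read its own rewards, so its confidence radius has no factor $\sqrt d$. A single level may be pessimistic, but each level is used twice as often as the one before it. The bonus of one level then cancels the pessimism of the next.

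This paper makes three contributions.

- **I.i.d. contexts.** RELAY+ improves the main theorem of [4]. It drops the covariance and cacheability conditions, saves a factor $\sqrt d$, and replaces $\bar B=2+\alpha\lambda_{\max}$ by $B=\min\{2,\alpha\lambda_{\max}\}$ (Theorem 2).
- **Arbitrary contexts.** RELAY has $\widetilde O(\sqrt T)$ expected regret on every fixed request sequence, with the optimal routing term (Theorem 1).
- **Lower bounds.** Both leading terms of Theorem 2 are optimal up to logarithms. The leading terms of Theorem 1 are optimal except for a factor $\sqrt K$ in the switching contribution (Theorem 3).

## 2 System Model

We use the model of [4]. Let $1\le K<N$, and let $\mathcal C$ be the family of $K$-subsets of $[N]$. In round $t$, the system fixes a cache $C_t$ of size at most $K$. It then observes a context $x_t\in\mathbb R^d$ with $\|x_t\|_2\le1$ and plays any adapter $a_t\in[N]$. The policy decides when the cache changes.

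**Reward model.** Adapter $a$ has mean quality $v(a,x)=\langle\theta_a^\star,x\rangle$, where $\theta^\star_a$ is unknown and $\|\theta_a^\star\|_2\le1$. The system observes $q_t=v(a_t,x_t)+\eta_t(a_t)$. Given the past and $x_t$, the noise is $\sigma$-sub-Gaussian for a known $\sigma>0$.

A non-resident adapter incurs a known penalty $p_a=\alpha\lambda_a\in(0,P]$, where $P=\alpha\lambda_{\max}$. The mean reward is
$$\mu(a;C,x)=v(a,x)-p_a\mathbf 1\{a\notin C\}.$$
Admitting an adapter to the cache costs $\gamma>0$. For a score vector $u\in\mathbb R^N$, put
$$\Phi(u;C)=\max_{a\in[N]}\bigl\{u(a)-p_a\mathbf 1\{a\notin C\}\bigr\},$$
and let $\mathrm{route}(u;C)$ be the maximizer. All ties are broken by a fixed order.

**Benchmark and regret.** With $v_t=v(\cdot,x_t)$,
$$\mathrm{Regret}(T)=\max_{C\in\mathcal C}\sum_{t=1}^T\Phi(v_t;C)-\sum_{t=1}^T\mu(a_t;C_t,x_t)+\gamma\sum_{t=2}^T|C_t\setminus C_{t-1}|.$$
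Throughout,
$$B=\min\{2,P\},\qquad \bar B=2+P,\qquad \Lambda=\ln\tbinom NK\le K\ln\tfrac{eN}K,\qquad \Gamma=Nd\log_2\bigl(2+T/\sigma^2\bigr).$$
The notation $\widetilde O$ hides only polylogarithmic factors in $N,d,T,1/\sigma$ and $1/\delta$.

## 3 Algorithms

Both algorithms keep one data set per level. For a list $Z$ of triples $(a_s,x_s,q_s)$, define
$$V_a(Z)=\sigma^2I+\sum_{s:a_s=a}x_sx_s^\top,\qquad \hat v_Z(a,x)=x^\top V_a(Z)^{-1}\sum_{s:a_s=a}q_sx_s,\qquad s_Z(a,x)=\|x\|_{V_a(Z)^{-1}}.$$
The pairs $(a_s,x_s)$ form the *design* of $Z$. The width $s_Z$ depends only on the design. Let $\beta(\delta)=\sigma\bigl(1+\sqrt{2\ln(2/\delta)}\bigr)$, and let $\mathrm{clip}$ denote projection onto $[-1,1]$.

### 3.1 RELAY: Fixed Windows with Random Levels

RELAY divides time into windows of $H$ rounds and gives each window to a random level. Each level runs its own exponential-weights learner over caches. Occasional probes keep all qualities known to a coarse accuracy $\epsilon\in(0,1]$. Set
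$$M=\lceil\log_2(T+1)\rceil,\qquad \rho_m=\frac{2^{m-1}}{2^M-1},\qquad \beta=\beta\Bigl(\frac1{NMT^2}\Bigr),\qquad \nu=\sqrt{\frac{M\Lambda}{3TB(B+\gamma K)}}.$$

**Algorithm 1 (RELAY).** Start with empty lists $Z^0,\dots,Z^M$ and uniform distributions $Q^1,\dots,Q^M$ on $\mathcal C$. In each window:

1. Draw a level $m\in[M]$ with probability $\rho_m$. Draw a fresh cache from $Q^m$.
2. In each round $t$ of the window, observe $x_t$ and do one of the following.
   - **Probe round.** If $\beta s_{Z^0}(a,x_t)>\epsilon$ for some $a$, play the first such $a$. Append the observation to $Z^0$ at once.
   - **Regular round.** Otherwise define, for $0\le j\le M$,
$$w_t^j(a)=\min\{\epsilon,\beta s_{Z^j}(a,x_t)\},$$
$$L_t^j(a)=\mathrm{clip}\max\bigl\{\hat v_{Z^0}(a,x_t)-\epsilon,\ \hat v_{Z^j}(a,x_t)-\beta s_{Z^j}(a,x_t)\bigr\}.$$
     Set $U_t=L_t^{m-1}+4w_t^m$ and play $\mathrm{route}(U_t;C_t)$. Multiply each $Q^m(C)$ by $e^{\nu\Phi(U_t;C)}$ and renormalize. Draw the next cache, given $C_t$, from a maximal coupling of the old and new $Q^m$.
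3. When the window ends, append its regular observations to $Z^m$.

### 3.2 RELAY+: Level Doubling with Held-Out Contexts

For i.i.d. contexts we make three changes.

**(i) Level doubling.** The levels run one after another, so the horizon need not be known.

**(ii) No probes.** All exploration comes from the bonus. The router never pays a penalty larger than the range of its scores.

**(iii) Held-out cache selection.** The cache maximizes the total score on contexts that were not used for regression. This is the same type of exact optimization as the SolveCache step analyzed in [4].

Set $n_m=2^m$, $\delta_m=\delta/(6n_m)$ and $\beta_m=\beta\bigl(\delta_m/(Nn_m)\bigr)$.

**Algorithm 2 (RELAY+).** Let $L^0\equiv-1$ and let the list $S^1$ be empty. For $m=1,2,\dots$:

1. **Training half ($n_m$ rounds).** Start with $Z^m$ empty and proceed in phases. At the start of a phase, compute and freeze
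$$w(a,x)=\min\{1,\beta_ms_{Z^m}(a,x)\},\qquad U=L^{m-1}+8w,$$
$$C=\arg\max_{C'\in\mathcal C}\sum_{x\in S^m}\Phi(U(\cdot,x);C'),\qquad \pi(x)=\mathrm{route}(U(\cdot,x);C).$$
   In each round, hold $C$, play $\pi(x_t)$ and append the observation to $Z^m$. End the phase once some $\det V_a(Z^m)$ exceeds twice its value at the start of the phase.
2. **Estimation.** From the final $Z^m$, set $w^m=\min\{1,\beta_ms_{Z^m}\}$ and $L^m=\mathrm{clip}(\hat v_{Z^m}-\beta_ms_{Z^m})$.
3. **Replay half ($n_m$ rounds).** In the $i$-th round, reuse the pair $(C,\pi)$ from the $i$-th training round. Store these $n_m$ new contexts as $S^{m+1}$.

## 4 Regret Analysis

We treat arbitrary contexts first, then i.i.d. contexts, and finally lower bounds. Full proofs are in the appendices.

### 4.1 Worst-Case Guarantee for RELAY

**Theorem 1 (Worst-case regret of RELAY).** *Fix any sequence $x_1,\dots,x_T$. Suppose the noise vectors $(\eta_t(a))_a$ are independent across rounds and independent of the algorithm's coins. For every integer $H\ge1$ and every $\epsilon\in(0,1]$,*
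$$\mathbb E\,\mathrm{Regret}(T)\le\underbrace{4\beta\sqrt{M\Gamma T}}_{\text{routing}}+\underbrace{2\sqrt{3M\Lambda B(B+\gamma K)T}}_{\text{cache learning}}+\underbrace{\bar B\Gamma\Bigl(1+\frac{\beta^2}{\epsilon^2}\Bigr)+4\epsilon HM\Gamma+\frac{\gamma KT}H+6}_{\text{overhead}}.\tag{1}$$
*With $H$ and $\epsilon$ tuned as in Appendix B,*
$$\mathbb E\,\mathrm{Regret}(T)=\widetilde O\Bigl(\sigma\sqrt{dNT}+B\sqrt{KT}+K\sqrt{B\gamma T}+(\bar B\sigma^2)^{1/5}(Nd)^{3/5}(\gamma KT)^{2/5}+\bar B(1+\sigma^2)Nd\Bigr).$$

**Implications.**

▷ **Routing.** The first term is the optimal rate of the problem without a cache.

▷ **Cache learning.** A term of order $\sqrt T$ replaces the gap $\alpha\lambda_{\max}T$ in [4, Theorem 1].

▷ **Overhead.** Probes, stale data and level changes cost $\widetilde O(T^{2/5})$. Only these terms involve $\bar B$.

**Remark 1 (When a linear term is necessary).** Theorem 1 shows that an irregular workload alone does not force linear regret. Linear regret is forced if requests can react to the current cache; see Theorem 3(iv).

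**Proof sketch.** The score $U_t$ exceeds the true quality by at most $4w_t^m$, and these errors are summable along the played adapters. At the benchmark's adapter, $U_t$ falls short by at most $2w_t^{m-1}-4w_t^m$. Since $\rho_{m+1}=2\rho_m$, the mean of this shortfall over the random level telescopes to at most $2/T$. Within a window the scores do not depend on the sampled cache, so the coupling rarely moves it.

### 4.2 Optimal Regret for Every I.I.D. Workload (RELAY+)

**Theorem 2 (Regret of RELAY+).** *Suppose each $x_t$ is drawn independently of the past from a fixed, arbitrary distribution $\mathcal D$ on the unit ball. Let $T\ge4$, $\delta\in(0,1)$ and $\iota=\ln(24T/\delta)$. With probability at least $1-\delta$,*
$$\mathrm{Regret}(T)\le c\Bigl(\underbrace{\sigma\sqrt{\Gamma T\ln(NT/\delta)}}_{\text{routing}}+\underbrace{B\sqrt{(\Lambda+\iota)T}}_{\text{cache identification}}+\underbrace{(\Gamma\Lambda+\gamma K\Gamma+\iota)\ln T}_{\text{overhead}}\Bigr)$$
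*for an absolute constant $c$. In particular,*
$$\mathrm{Regret}(T)=\widetilde O\bigl(\sigma\sqrt{dNT}+B\sqrt{KT}+(1+\gamma)KNd\bigr).$$

**Implications.** The theorem applies to every instance covered by [4, Theorem 2]. It also covers singular covariances, ties between adapters or caches, and arbitrarily large penalties. No gap or eigenvalue appears in any term.

**What changes relative to POLAR+.** RELAY+ updates the cache up to $O(\Gamma\log T)$ times, compared with $O(\log T)$ for POLAR+. The bound includes the cost of these updates. Up to logarithms, the routing term dominates the overhead once $T\ge(1+\gamma)^2K^2Nd/\sigma^2$.

**Proof sketch.** Let $W_m$ be the mean of $w^m$ under the optimal policy. Apart from summable errors, a round of level $m$ has mean regret at most $2W_{m-1}-4W_m$. These terms telescope because the levels double in length. We never need to show that any $W_m$ is small, which is why no diversity condition is needed.

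### 4.3 Lower Bounds

**Theorem 3 (Lower bounds).** *For every policy, each of the following holds on some instance with Gaussian noise of variance $\sigma^2$ and penalties in $(0,P]$.*

*(i) If $T\ge\sigma^2d^2N/16$, then $\mathbb E\,\mathrm{Regret}(T)\ge\sigma\sqrt{dNT}/16$ with i.i.d. contexts. If the penalties are prescribed in advance, this holds with $\min\{d,K\}$ in place of $d$.*

*For the remaining parts, assume $N\ge2K$ and $d\ge16\ln(2K)$.*

*(ii) If $T\ge K$, then $\mathbb E\,\mathrm{Regret}(T)\ge B\sqrt{KT}/16$ with i.i.d. contexts.*

*(iii) If $T\ge K(1+4\gamma/B)$, then $\mathbb E\,\mathrm{Regret}(T)\ge\sqrt{B(B+\gamma)KT}/32$ with a fixed context sequence.*

*(iv) If $x_t$ may depend on $C_t$, then $\mathrm{Regret}(T)\ge BT/8$.*

**Implications.** RELAY+ loses at most $12$ per round apart from switching (Appendix C), so Theorem 2 with $\delta=1/T$ also bounds its expected regret. Suppose $N\ge2K$, $d\ge16\ln(2K)$, and $T$ exceeds the polynomial thresholds above. Then the minimax regret over i.i.d. instances with penalties at most $P$ is
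$$\widetilde\Theta\bigl(\sigma\sqrt{dNT}+B\sqrt{KT}\bigr).$$
In particular, the rate $d\sqrt{NT}$, described as minimax in [4], is not optimal in this model.

For fixed sequences, the leading terms of Theorem 1 match Theorem 3 up to logarithms whenever $B\gamma K^2=O(\sigma^2dN+B^2K)$.

## 5 Related Work

**LoRA adapter serving.** S-LoRA [2] and EdgeLoRA [3] provide mechanisms for paging adapters. The learning model, the benchmark and the penalized routing rule used here are due to Li and Li [4]. Atalar et al. [7] learn a cache of responses under switching costs, with a different feedback model.

**Contextual bandits.** Several of our ingredients come from this literature.

- Layers with independent noise are due to Auer [5] and Chu et al. [6].
- Determinant-triggered updates come from [8], and the probe rule follows selective sampling [9].
- Exploration that does not read current rewards appears in [10, 11], and recently in the work of Yu and Oh [12]. None of these has a cache decision.
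- Balancing estimated regret against uncertainty across epochs underlies [13, 14].
- Pessimism needs coverage only of the comparator [15], and bonuses have been used to cancel estimation bias [16].

Our contribution is to combine the last two principles across geometrically weighted levels, and to use this combination for a joint cache and routing decision.

**Online caching.** Low-switching experts algorithms and their limits are studied in [17, 18, 19]. Regret bounds for caching with known item values appear in [20, 21], and with switching costs in [22]. Our reuse of held-out contexts relies on a description-length argument as in [23]. Theorem 3 adapts standard constructions: the bandit bound of [24], the uniform requests of [20, 21], and the repeated blocks of [18, 19].

## 6 Conclusion

Joint adapter caching and routing can be learned at the minimax rate under i.i.d. requests, with no cacheability assumptions. Regret of order $\sqrt T$ remains possible on every fixed request sequence.

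Our results are theoretical, and some limitations remain. Theorem 1 holds in expectation, and the dependence of its switching term on $K$ is open between $\sqrt K$ and $K$. RELAY enumerates all caches, while RELAY+, like POLAR+, calls an exact cache optimizer.

## A Notation and Common Lemmas

Define the potential $\Psi(Z)=\sum_a\log_2\bigl(\det V_a(Z)/\sigma^{2d}\bigr)$. It starts at zero and never decreases as data are added. If $|Z|\le T$, every eigenvalue of $V_a(Z)$ is at most $\sigma^2+T$, so $\Psi(Z)\le\Gamma$. Also $\Gamma\ge1$.

**Lemma 4 (Range).** *Let the entries of $u$ lie in an interval of length $r$. Then $|\Phi(u;C)-\Phi(u;C')|\le\min\{r,P\}$ for all $C,C'\in\mathcal C$. Moreover, $\mathrm{route}(u;C)$ pays a penalty of at most $r$.*

*Proof.* Since $C$ is nonempty, $\max\{\min u,\ \max u-P\}\le\Phi(u;C)\le\max u$. Both claims follow. ∎

**Lemma 5 (Fixed-design confidence).** *Condition on a $\sigma$-field that determines the design of $Z$. Suppose that each noise term in $Z$ is then $\sigma$-sub-Gaussian given the earlier ones. For fixed $(a,x)$, with probability at least $1-\delta$,*
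$$|\hat v_Z(a,x)-v(a,x)|\le\beta(\delta)s_Z(a,x).$$

*Proof.* Write $V=V_a(Z)$ and $c_s=x^\top V^{-1}x_s$. The error equals
$$\sum_{s:a_s=a}c_s\eta_s(a)-\sigma^2x^\top V^{-1}\theta_a^\star.$$
The coefficients are fixed and satisfy $\sum_{s:a_s=a}c_s^2\le s_Z(a,x)^2$. Hence the sum is $\sigma s_Z(a,x)$-sub-Gaussian. The other term has magnitude at most $\sigma s_Z(a,x)$, by Cauchy–Schwarz and $V\succeq\sigma^2I$. ∎

**Lemma 6 (Frozen widths).** *Let $V\succ0$ and $V'=V+\sum_ix_ix_i^\top$. If $\det V'\le2\det V$, then $\sum_i\|x_i\|_{V^{-1}}^2\le\log_2(\det V'/\det V)$.*

*Proof.* Let $A=V^{-1/2}(V'-V)V^{-1/2}\succeq0$ and $z=\det(I+A)\in[1,2]$. The sum equals $\operatorname{tr}A$, and $\operatorname{tr}A\le z-1\le\log_2z$. ∎

**Lemma 7 (Multiplicative concentration).** *Let $Y_1,\dots,Y_n\in[0,r]$ be adapted, with conditional means $\bar Y_i$. Each of the following holds with probability at least $1-\delta$:*
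$$\sum_iY_i\le2\sum_i\bar Y_i+r\ln\tfrac1\delta,\qquad \sum_i\bar Y_i\le2\sum_iY_i+2r\ln\tfrac1\delta.$$

*Proof.* Rescale so that $r=1$. On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. So $\exp\sum_i(Y_i-2\bar Y_i)$ and $\exp\sum_i(\bar Y_i/2-Y_i)$ have mean at most one. Apply Markov's inequality. ∎

## B Proof of Theorem 1 (RELAY)

The probe rule reads only the contexts and the design of $Z^0$. By induction, the probe rounds and the probed adapters are deterministic. Let $\mathcal R$ be the set of regular rounds, and let $m_t$ be the level of the window containing $t$.

**Lemma 8 (Valid lower estimates).** *There is an event $\mathcal E$ of probability at least $1-1/T$ on which $v_t-2w_t^j\le L_t^j\le v_t$ for all $t\in\mathcal R$ and $0\le j<M$.*

*Proof.* *Step 1 (Independence).* Realize each random choice of the algorithm by its own independent uniform variable, indexed by its round or window. Fix $j\ge1$. Let $\mathcal G_j$ be generated by:

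- all of these uniform variables;
- the noise vectors of the probe rounds;
- the noise vectors of the regular rounds with level below $j$.

The levels depend only on the uniform variables. So, given $\mathcal G_j$, the noise vectors of the regular level-$j$ rounds are independent and keep their original laws.

A regular round of level $m$ reads rewards only from $Z^0$ and $Z^{m-1}$. It also reads $Q^m$ and the design of $Z^m$. The cache is redrawn at the start of each window, so it carries no information from the previous window. By induction on time, the scores, caches and actions in all windows of level at most $j$ are $\mathcal G_j$-measurable. Thus Lemma 5 applies to $Z^j$ at each fixed time. It applies to $Z^0$ as well, since that design is deterministic.

*Step 2 (Union bound).* There are at most $NMT$ triples $(a,j,t)$. So with probability at least $1-1/T$, all of them satisfy
$$|\hat v_{Z^j}(a,x_t)-v_t(a)|\le\beta s_{Z^j}(a,x_t).$$
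In a regular round, $\beta s_{Z^0}(a,x_t)\le\epsilon$ for every $a$. The two entries of the maximum defining $L_t^j$ therefore lie in $[v_t-2\epsilon,v_t]$ and $[v_t-2\beta s_{Z^j},v_t]$. Their maximum lies in $[v_t-2w_t^j,v_t]$, and clipping can only move it toward $v_t$. ∎

**Lemma 9 (Optimism on average).** *For every deterministic sequence $(a_t^\star)$,*
$$\mathbb E\sum_{t\in\mathcal R}\bigl[2w_t^{m_t-1}(a_t^\star)-4w_t^{m_t}(a_t^\star)\bigr]\le2.$$

*Proof.* Fix $t\in\mathcal R$ and put $y_j=w_t^j(a_t^\star)$. The value $y_0$ is deterministic. The values $y_1,\dots,y_M$ are determined before the window begins, because $Z^1,\dots,Z^M$ do not change inside it. Hence $m_t$ is independent of $(y_j)_j$. Since $\rho_{m+1}=2\rho_m$ and $\rho_1\le1/T$,
$$\sum_{m=1}^M\rho_m(2y_{m-1}-4y_m)=2\rho_1y_0-4\rho_My_M\le\frac2T.$$
Sum over $t$. ∎

**Lemma 10 (Probes and played widths).** *There are at most $\Gamma(1+\beta^2/\epsilon^2)$ probes, and*
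$$\sum_{t\in\mathcal R}w_t^{m_t}(a_t)\le\beta\sqrt{M\Gamma T}+\epsilon HM\Gamma.$$

*Proof.* Each probe raises $\Psi(Z^0)$ by at least $\log_2(1+\epsilon^2/\beta^2)\ge(1+\beta^2/\epsilon^2)^{-1}$. This gives the first claim.

Consider a window of level $m$ and an adapter $a$. Call this pair *fast* if appending the window's data more than doubles $\det V_a(Z^m)$. Each level has at most $\Gamma$ fast pairs, and each fast pair contributes at most $\epsilon H$ to the sum.

By Lemma 6, the remaining rounds of level $m$ satisfy $\sum_ts_{Z^m}(a_t,x_t)^2\le\Gamma$. By Cauchy–Schwarz, the remaining rounds of all levels together contribute at most $\beta\sqrt{M\Gamma T}$. ∎

**Lemma 11 (Cache learning).** *Let $f_t=\Phi(U_t;\cdot)$. For every $C^\star\in\mathcal C$,*
$$\mathbb E\Bigl[\sum_{t\in\mathcal R}\bigl(f_t(C^\star)-f_t(C_t)\bigr)+\gamma\sum_{t\ge2}|C_t\setminus C_{t-1}|\Bigr]\le2\sqrt{3M\Lambda B(B+\gamma K)T}+\frac{\gamma KT}H.$$

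*Proof.* Since $U_t\in[-1,5]^N$, Lemma 4 shows that the range of $f_t$ has length at most $\min\{6,P\}\le3B$. Let $Q_t$ be the distribution $Q^{m_t}$ just before the update in round $t$.

*Step 1 (Exponential weights).* Hoeffding's lemma gives
$$\ln\langle Q_t,e^{\nu f_t}\rangle\le\nu\langle Q_t,f_t\rangle+\tfrac98\nu^2B^2.$$
Over the regular rounds of one level, the left sides telescope to at least $\nu\sum_tf_t(C^\star)-\Lambda$. Adding the levels gives, on every sample path,
$$\sum_{t\in\mathcal R}\bigl(f_t(C^\star)-\langle Q_t,f_t\rangle\bigr)\le\frac{M\Lambda}\nu+\frac98\nu B^2T.$$

*Step 2 (Law of the cache).* Fix a window. Condition on its level, on all earlier coins, and on all noise vectors. This fixes every $f_t$ and $Q_t$ in the window, because $Z^1,\dots,Z^M$ are frozen and the probes are deterministic. The coins that draw and move the cache in this window remain independent. By induction, $C_t$ has conditional law $Q_t$. Hence $\mathbb Ef_t(C_t)=\mathbb E\langle Q_t,f_t\rangle$.

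*Step 3 (Switching).* An update multiplies every probability by at least $e^{-3\nu B}$. The maximal coupling therefore changes the cache with probability at most $3\nu B$. There are also at most $T/H$ window boundaries. Each change costs at most $\gamma K$.

The total is at most $M\Lambda/\nu+3\nu TB(B+\gamma K)+\gamma KT/H$. Substituting $\nu$ proves the claim. ∎

**Proof of Theorem 1.** Let $C^\star$ attain the benchmark, and let $a_t^\star=\mathrm{route}(v_t;C^\star)$. Both are deterministic. For $t\in\mathcal R$, the definitions of $f_t$ and $a_t$ give
$$\mu(a_t^\star;C^\star,x_t)\le f_t(C^\star)+(v_t-U_t)(a_t^\star),\qquad \mu(a_t;C_t,x_t)=f_t(C_t)-(U_t-v_t)(a_t).$$
Apply Lemma 8 on $\mathcal E$, and use $|L_t^j-v_t|\le2$ elsewhere. The regret of round $t$, apart from switching, is then at most
$$\bigl[f_t(C^\star)-f_t(C_t)\bigr]+\bigl[2w_t^{m_t-1}(a_t^\star)-4w_t^{m_t}(a_t^\star)\bigr]+4w_t^{m_t}(a_t)+4\cdot\mathbf 1_{\mathcal E^c}.$$
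A probe round has regret at most $\bar B$. Summing and applying Lemmas 9–11 proves (1).

For the tuned bound, put $A=\bar B\beta^2$ and choose
$$H=\Bigl\lceil\Bigl(\frac{\gamma KT}{\Gamma A^{1/3}}\Bigr)^{3/5}\Bigr\rceil,\qquad \epsilon=\min\{1,(A/H)^{1/3}\}.$$
Then $A/\epsilon^2\le A+A^{1/3}H^{2/3}$ and $\epsilon H\le A^{1/3}H^{2/3}$. With $X=A^{1/5}\Gamma^{3/5}(\gamma KT)^{2/5}$, we also have
$$\Gamma A^{1/3}H^{2/3}\le\Gamma A^{1/3}+X,\qquad \gamma KT/H\le X.$$
Since $A^{1/3}\le1+A$, the overhead in (1) is $O\bigl(MX+M\bar B(1+\beta^2)\Gamma\bigr)$. Finally, $\beta=\widetilde O(\sigma)$, $\Gamma=\widetilde O(Nd)$ and $\Lambda=\widetilde O(K)$. ∎

## C Proof of Theorem 2 (RELAY+)

In this appendix, $M$ is the level containing round $T$. We let the algorithm run to the end of that level. Since $2^{M+1}-4<T$ and $T\ge4$, we have $n_M\le T$. Thus $4e^{-\iota}\le\delta_m$ for all $m\le M$.

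Every phase of a training half except the last raises $\Psi(Z^m)$ by more than one. So a training half has at most $\Gamma+1\le2\Gamma$ phases.

Let $\mathbb E_x$ integrate over a fresh $x\sim\mathcal D$. For a router $\pi$, write $u(\pi)$ for the function $x\mapsto u(\pi(x),x)$. Define
$$F(C)=\mathbb E_x\Phi(v(\cdot,x);C),\qquad C^\dagger=\arg\max_{C\in\mathcal C}F(C),\qquad \pi^\dagger(x)=\mathrm{route}(v(\cdot,x);C^\dagger),$$
and put $W_m=\mathbb E_xw^m(\pi^\dagger)\in[0,1]$.

Let $(C_t,\pi_t,w_t)$ be the cache, router and frozen width used in round $t$. They are determined before $x_t$ is drawn. Set
$$\Delta_t=F(C^\dagger)-\mathbb E_x\mu(\pi_t(x);C_t,x)\ge0.$$
The scores lie in $[-1,9]$, so by Lemma 4 the router pays a penalty of at most $10$. Hence both $\Delta_t$ and the realized per-round regret, apart from switching, are at most $12$.

**Lemma 12 (Valid lower estimates).** *With probability at least $1-\delta_m$, we have $v-2w^m\le L^m\le v$ for all adapters and all $x$ outside a set of $\mathcal D$-measure at most $1/n_m$.*

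*Proof.* Condition on the history before level $m$ and on all training contexts of level $m$. These determine the design of $Z^m$, since no decision at level $m$ reads its rewards. Later contexts are independent of the past, so each noise term remains sub-Gaussian given the earlier ones.

Call $x$ *bad* if $|\hat v_{Z^m}(a,x)-v(a,x)|>\beta_ms_{Z^m}(a,x)$ for some $a$. By Lemma 5, each fixed $x$ is bad with probability at most $\delta_m/n_m$. By Fubini's theorem and Markov's inequality, the bad set has measure at most $1/n_m$ with probability at least $1-\delta_m$.

For every other $x$ we have $v-2\beta_ms_{Z^m}\le L^m\le v$. Also $L^m\ge-1\ge v-2$ always. Together these give the claim. ∎

For $m\ge2$, let $\hat{\mathbb E}$ be the average over $S^m$, which has $n_m/2$ entries. For a width function $w$, define
$$\phi_C(x)=\Phi(L^{m-1}(\cdot,x);C),\qquad g_{w,C}(x)=\Phi\bigl((L^{m-1}+8w)(\cdot,x);C\bigr)-\phi_C(x)\in[0,8].$$

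**Lemma 13 (Reusing the held-out contexts).** *Let $2\le m\le M$, and put*
$$\zeta_m=2B\sqrt{(\Lambda+\iota)/n_m},\qquad \xi_m=16(2\Gamma\Lambda+\iota)/n_m.$$
*With probability at least $1-2\delta_m$, for every $C\in\mathcal C$ and every $w$ used at level $m$,*
$$(\hat{\mathbb E}-\mathbb E_x)[\phi_C-\phi_{C^\dagger}]\le\zeta_m,\qquad \tfrac12\mathbb E_xg_{w,C}-\xi_m\le\hat{\mathbb E}g_{w,C}\le2\mathbb E_xg_{w,C}+\xi_m.$$

*Proof.* Condition on the history through the training half of level $m-1$, and on the training contexts of level $m$. Then $L^{m-1}$ is fixed, and $S^m$ is still i.i.d. from $\mathcal D$.

By Lemma 4, $|\phi_C-\phi_{C^\dagger}|\le B$. Hoeffding's inequality and a union bound over $\mathcal C$ give the first claim, with failure probability at most $e^{-\iota}\le\delta_m$.

Under our conditioning, $S^m$ affects the training design only through the selected caches. Indeed, the list of caches chosen in earlier phases determines their actions and endpoints, and hence the current $w$. So every relevant pair $(w,C)$ lies in a fixed family indexed by lists of at most $2\Gamma$ caches. This family has at most $2e^{2\Gamma\Lambda}$ members.

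Apply both parts of Lemma 7 to each member, with $r=8$ and failure probability $e^{-2\Gamma\Lambda-\iota}$. The total failure probability is at most $4e^{-\iota}\le\delta_m$. ∎

**Lemma 14 (One-round inequality).** *On the events of Lemmas 12 and 13, every round $t$ of a level $2\le m\le M$ satisfies*
$$\Delta_t\le2W_{m-1}-4W_m+16\,\mathbb E_xw_t(\pi_t)+\zeta_m+2\xi_m+8/n_m.$$

*Proof.* Write $(C,\pi,w)=(C_t,\pi_t,w_t)$ and $L=L^{m-1}$. The cache $C$ maximizes $\hat{\mathbb E}[\phi_C+g_{w,C}]$. Lemma 13 therefore gives
$$\mathbb E_x\bigl[\phi_{C^\dagger}+\tfrac12g_{w,C^\dagger}\bigr]\le\mathbb E_x\bigl[\phi_C+2g_{w,C}\bigr]+\zeta_m+2\xi_m.\tag{2}$$
On the left, evaluate both maxima at $\pi^\dagger$:
$$\phi_{C^\dagger}+\tfrac12g_{w,C^\dagger}=\tfrac12\Phi(L;C^\dagger)+\tfrac12\Phi(L+8w;C^\dagger)\ge(L+4w)(\pi^\dagger)-p_{\pi^\dagger}\mathbf 1\{\pi^\dagger\notin C^\dagger\}.$$
On the right, $\pi$ attains $\Phi(L+8w;C)$ and is a candidate in $\Phi(L;C)$. Hence
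$$\phi_C+2g_{w,C}=2\Phi(L+8w;C)-\Phi(L;C)\le(L+16w)(\pi)-p_\pi\mathbf 1\{\pi\notin C\}.$$
Substituting both into (2) yields
$$\Delta_t\le\mathbb E_x\bigl[(v-L)(\pi^\dagger)+(L-v)(\pi)\bigr]-4\mathbb E_xw(\pi^\dagger)+16\mathbb E_xw(\pi)+\zeta_m+2\xi_m.$$
By Lemma 12 and $|v-L|\le2$, the first expectation is at most $2W_{m-1}+4/n_{m-1}$. Widths shrink as data are added, so $w\ge w^m$ and $\mathbb E_xw(\pi^\dagger)\ge W_m$. ∎

**Lemma 15 (Played widths).** *Let $\mathcal T_m$ be the training half of level $m\le M$. With probability at least $1-\delta_m$,*
$$\sum_{t\in\mathcal T_m}\mathbb E_xw_t(\pi_t)\le2\beta_m\sqrt{\Gamma n_m}+4\Gamma+2\iota.$$

*Proof.* The last rounds of the phases contribute at most $2\Gamma$ to $\sum_{t\in\mathcal T_m}w_t(a_t,x_t)$. Before the last round of a phase, no determinant has more than doubled. By Lemma 6, the frozen values $s_{Z^m}(a_t,x_t)^2$ over all other rounds sum to at most $\Gamma$. Cauchy–Schwarz gives
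$$\sum_{t\in\mathcal T_m}w_t(a_t,x_t)\le\beta_m\sqrt{\Gamma n_m}+2\Gamma.$$
The conditional mean of $w_t(a_t,x_t)\in[0,1]$ is $\mathbb E_xw_t(\pi_t)$, so Lemma 7 finishes the proof. ∎

**Proof of Theorem 2.** The events of Lemmas 12, 13 and 15 hold at all levels up to $M$, except with probability at most $4\sum_m\delta_m\le4\delta/6$. Assume that they hold.

**Mean regret.** Since $n_m=2n_{m-1}$,
$$\sum_{m=2}^Mn_m(2W_{m-1}-4W_m)=4n_1W_1-4n_MW_M\le8.$$
Each replay half repeats the values $\Delta_t$ of its training half, and every $\Delta_t$ is nonnegative. Level 1 has four rounds, each with $\Delta_t\le12$. Also $\sum_{m\le M}\sqrt{n_m}\le4\sqrt T$ and $M\le\log_2T$. Lemmas 14 and 15 now give
$$\sum_{t\le T}\Delta_t\le2\sum_{m\le M}\sum_{t\in\mathcal T_m}\Delta_t=O\Bigl(\beta_M\sqrt{\Gamma T}+B\sqrt{(\Lambda+\iota)T}+(\Gamma\Lambda+\iota)\ln T\Bigr).\tag{3}$$

**Realized regret.** Fix $C\in\mathcal C$. The variable $\Phi(v_t;C)-\Phi(v_t;C_t)$ lies in $[-B,B]$ and has conditional mean at most $F(C^\dagger)-F(C_t)$. By the Azuma–Hoeffding inequality and a union bound over $\mathcal C$, with probability at least $1-\delta/6$,
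$$\max_C\sum_{t\le T}\bigl[\Phi(v_t;C)-\Phi(v_t;C_t)\bigr]\le\sum_{t\le T}\bigl[F(C^\dagger)-F(C_t)\bigr]+B\sqrt{2(\Lambda+\iota)T}.$$

The routing loss $r_t=\Phi(v_t;C_t)-\mu(a_t;C_t,x_t)$ lies in $[0,12]$. Let $\bar r_t$ be its conditional mean. By Lemma 7, with probability at least $1-\delta/6$,
$$\sum_{t\le T}r_t\le2\sum_{t\le T}\bar r_t+12\iota.$$

**Switching.** A level changes the cache at most $4\Gamma$ times, and each change costs at most $\gamma K$.

**Collecting the terms.** We have $\Delta_t=[F(C^\dagger)-F(C_t)]+\bar r_t$, and both parts are nonnegative. So with probability at least $1-\delta$,
$$\mathrm{Regret}(T)\le2\sum_{t\le T}\Delta_t+B\sqrt{2(\Lambda+\iota)T}+12\iota+4\gamma K\Gamma\log_2T.$$
Insert (3) and $\beta_M=O\bigl(\sigma\sqrt{\ln(NT/\delta)}\bigr)$ to finish. ∎

## D Proof of Theorem 3 (Lower Bounds)

In parts (i)–(iii) we bound the average regret over a random construction. Some instance then attains the bound.

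**Part (i).** Let $k\le d$ and $\tau=\frac\sigma4\sqrt{kN/T}$. Draw the contexts uniformly from the basis vectors $e_1,\dots,e_k$. Draw $b_1,\dots,b_k$ independently and uniformly from $[N]$, and set $\theta_a^\star=\tau\sum_{i:b_i=a}e_i$. The condition on $T$ gives $\|\theta_a^\star\|_2\le\tau\sqrt k\le1$.

Fix $t$, $i$ and $(b_j)_{j\ne i}$. Let $\mathbb P_a$ be the law of the policy's coins and the history before round $t$ when $b_i=a$. Let $\mathbb P_0$ be that law when coordinate $i$ of every parameter is zero. Let $T_a$ count the earlier plays of $a$ on context $e_i$. Then
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=\frac{\tau^2\,\mathbb E_0T_a}{2\sigma^2},\qquad \sum_a\mathbb E_0T_a\le\frac Tk.$$
Let $\hat a$ be the adapter that the policy would play on $e_i$ in round $t$. By Pinsker's and Jensen's inequalities,
$$\frac1N\sum_a\mathbb P_a(\hat a=a)\le\frac1N+\sqrt{\frac{\tau^2T}{4\sigma^2kN}}\le\frac58.$$
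So the policy's expected reward is at most $5\tau T/8$.

For the first claim, take $k=d$ and set every penalty to $\min\{P,\tau/8\}$. The benchmark earns at least $7\tau T/8$. For prescribed penalties, take $k=\min\{d,K\}$. The benchmark can then cache every $b_i$ and earn $\tau T$. In both cases the regret is at least $\tau T/4=\sigma\sqrt{kNT}/16$.

**Parts (ii) and (iii).** Draw $2K$ vectors independently and uniformly from $\{\pm d^{-1/2}\}^d$. A given pair has inner product above $1/2$ with probability at most $e^{-d/8}\le(2K)^{-2}$. Hence there exist unit vectors $u_1,\dots,u_{2K}$ whose pairwise inner products are at most $1/2$.

Set $\theta_j^\star=u_j$ for $j\le2K$, and set all other parameters to zero. Give every adapter the penalty $p=\min\{P,1/2\}\ge B/4$. On context $u_j$, the best reward under cache $C$ is exactly $1-p\mathbf 1\{j\notin C\}$. We measure losses relative to reward $1$.

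Take an integer $h$ with $1\le h\le1+\gamma/p$ and $n=\lfloor T/h\rfloor\ge K$. Form $n$ blocks of $h$ rounds. Each block repeats one context $u_j$, with $j$ drawn independently and uniformly from $[2K]$. Any leftover rounds have context $0$ and contribute nonnegative regret.

With probability at least $1/2$, adapter $j$ is not resident when its block begins. The policy then either loses $p$ in every round of the block, or loses $p$ at least once and pays $\gamma$ inside the block. Either way the cost is at least $ph$. Its expected total cost is therefore at least $phn/2$.

The benchmark may cache the more frequent member of each pair $\{2i-1,2i\}$. Let $Y$ be the difference between the block counts of one pair, and put $z=n/K\ge1$. Then $\mathbb EY^2=z$ and $\mathbb EY^4\le z+3z^2\le4z^2$. Hölder's inequality gives
$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac{\sqrt z}2.$$
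The benchmark's expected loss is at most $ph\,(n-K\,\mathbb E|Y|)/2$. So the expected regret is at least $ph\sqrt{Kn}/4$.

Taking $h=1$ gives i.i.d. contexts and proves (ii). For (iii), take $h=1+\lfloor\gamma/p\rfloor\ge(1+\gamma/p)/2$. The condition on $T$ gives $n\ge K$, and so $n\ge T/(2h)$. The regret is then at least
$$\tfrac18\sqrt{p(p+\gamma)KT}\ge\tfrac1{32}\sqrt{B(B+\gamma)KT}.$$

**Part (iv).** Use the same parameters, and in each round request some $u_j$ with $j\notin C_t$. The policy loses at least $pT$. Caching the $K$ most requested of the $2K$ adapters loses at most $pT/2$. The regret is at least $pT/2\ge BT/8$. ∎
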